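# Optimizing Against an Opaque Equilibrium via Reciprocity Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who can only observe how followers respond to a decision in $\mathbb R^d$ is missing part of its gradient. Model-free methods recover that part by random probing and pay for the dimension throughout the run. Their guarantees require $d^2\varepsilon^{-6}$ samples and at least $d\varepsilon^{-2}$ deployed decisions. We show that when the response is an equilibrium, the dimension need only be paid for once. We consider potential games and strongly monotone games whose incentives reach every response coordinate. The potential is unknown and nonparametric. The remaining structure, which describes sensitivities to the decision and asymmetric interactions, has $k$ unknown parameters. For smooth nonconvex objectives, one algorithm finds an $\varepsilon$-stationary point with
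$$\tilde O(\varepsilon^{-2}+k)\ \text{ deployments}\qquad\text{and}\qquad \tilde O(\varepsilon^{-6}+kd\,\varepsilon^{-4})\ \text{ samples}.$$
It tracks an identity between the response Jacobian and its transpose, which remains valid as the iterate moves. The parameters need not be identifiable, and the guarantee extends to parameters that drift. We prove that all four terms are necessary in high dimension, up to logarithms.

## 1 Introduction

Let $F(x)=f(x,y(x))$, where a leader chooses $x\in\mathbb R^d$ and followers answer with $y(x)\in\mathbb R^m$. Writing $J$ for the Jacobian of $y$,
$$\nabla F(x)=\nabla_xf+J(x)^\top\nabla_yf. \tag{1}$$
The leader can differentiate $f$, but learns about $y$ only by deploying decisions. Two nearby deployments give a product $Jp$. The gradient calls for a product with $J^\top$, and this mismatch brings in the dimension.

Responses are often equilibria. They solve
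$$\nabla c(y)=\Psi_\theta(x,y), \tag{2}$$
where the potential $c$ collects private costs and symmetric interactions, and $\Psi_\theta$ collects everything else. The leader has no model of $c$. It knows $\Psi_\theta$ up to a parameter $\theta\in\mathbb R^k$ that enters affinely. Three settings illustrate this structure.

**Multiproduct pricing.** A buyer obtains utility $V_i-\gamma_ix_i$ from product $i$. The joint distribution of the valuations $V_i$ and the price sensitivities $\gamma_i$ are unknown. Mean demand is the gradient of expected surplus, evaluated at $-\mathrm{diag}(\gamma)x$. The valuation distribution is absorbed into $c$, so $k=d$.

**Interventions in network games.** Player $i$ minimizes $c_i(y_i)-y_i(\gamma_ix_i+\sum_jg_{ij}y_j)$. The costs, sensitivities and edge weights are unknown. Influence need not be mutual, so the game generally has no potential. Here $k$ is of the order of $d$ plus the number of edges.

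**Nonlinear lower levels.** In a general strongly monotone game, the sensitivities and asymmetries vary with the decision. They can be treated as a parameter that drifts.

**Prior approaches and this work.** Hikima and Takeda (2025) treat $F$ as a black box and use $O(d^2\varepsilon^{-6})$ samples. Fischer and Paccagnan (2026) estimate only the response Jacobian. The PISO method of Chayti, Mirrokni and Jaggi (2026) keeps a running estimate of the second term of (1) and uses each probe to correct it. Its cost depends on how quickly that term drifts. The term does drift, even for a fixed game, so the dimension still multiplies the number of steps.

We take from PISO the principle of measuring the error of a stored state, and look for a state that does not drift. Equation (2) supplies one. It implies a relation between $J$ and $J^\top$ in which $c$ cancels and $\theta$ appears affinely. A correct guess of $\theta$ turns forward probes into the gradient. A guess that produces a wrong gradient violates the relation, and the violation is a cutting plane for $\theta$.

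**Contributions.**

- We give an algorithm (§2) whose dependence on $d$ and $k$ is additive and of lower order in $\varepsilon$ (Theorem 2). It never estimates $c$ and needs no identifiability condition.
- When the parameter drifts, the algorithm adapts to the drift. The curvature of $c$ does not enter the drift constant.
- We prove matching lower bounds for deployments and samples (Theorem 3). As $k$ grows, the complexity passes from dimension-free rates to $d\varepsilon^{-2}$ deployments and $d^2\varepsilon^{-6}$ samples.

## 2 From residual tracking to reciprocity tracking

**Setting and notation.** The leader may evaluate $f$ and $\nabla f$ anywhere at no charge. A *deployment* of $x$ lets it draw any number of independent *samples* $Y$, with
$$\mathbb EY=y(x),\qquad \mathbb E\|Y-y(x)\|^2\le\sigma^2.$$
We count deployments $\mathsf M$ and samples $\mathsf N$, but not arithmetic. Matrix norms are operator norms unless marked otherwise. A *probe* along $h\neq0$ is
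$$D_h=\|h\|\,\frac{\hat y(x+\mu h/\|h\|)-\hat y(x-\mu h/\|h\|)}{2\mu}\approx Jh,$$
where each $\hat y$ estimates the response to tolerance $\tau$. We set $D_0=0$.

**The tracked object.** Associate with (2) the matrices
$$B_\theta=\partial_x\Psi_\theta,\qquad R_\theta=(\partial_y\Psi_\theta)^\top-\partial_y\Psi_\theta .$$
We call this family the *dictionary*. Evaluating it at $(x,y(x))$, define the *reciprocity defect*
$$\Omega_\theta(x)=B_\theta^\top J-J^\top B_\theta+J^\top R_\theta J .$$

**Lemma 1 (Reciprocity).** *If a differentiable response solves (2) with parameter $\theta^\star$ and $c\in C^2$, then $\Omega_{\theta^\star}\equiv0$.*

*Proof.* Differentiating (2) gives $B=AJ$, with $A=\nabla^2c-\partial_y\Psi$. Since $A-A^\top=R$, we have $B^\top J-J^\top B=-J^\top RJ$. ∎

**A first estimator, and its flaw.** Let $w=\nabla_yf$, and suppose that $p$ solves
$$B_\theta p-R_\theta Jp=w. \tag{3}$$
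This system involves only forward products. By the definition of the defect,
$$B_\theta^\top Jp-J^\top w=\Omega_\theta\,p. \tag{4}$$
Thus $G=\nabla_xf+B_\theta^\top D_p$ approximates $\nabla F$ when $\theta=\theta^\star$. For a known coupling and $R=0$, this is differentiation by perturbation (Domke, 2010). For a wrong $\theta$, the estimator has a bias that sampling cannot remove.

**Measuring the defect.** One more probe measures a component of that bias. A *test* with unit direction $u$ and scale $\varsigma$ computes $D_u$ at tolerance $\tau/\varsigma$ and forms
$$\delta(\vartheta)=\varsigma\Big[\langle B_\vartheta u,D_p\rangle-\langle B_\vartheta p-R_\vartheta D_p,\,D_u\rangle\Big]\approx\varsigma\,\langle u,\Omega_\vartheta\,p\rangle. \tag{5}$$
The solution of (3) is nonlinear in the guess. Once $p$ is fixed, however, $\delta$ is a known affine function of $\vartheta$. At the current guess it measures the gradient error along $u$. At $\theta^\star$ it nearly vanishes.

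> **Algorithm 1 (Reciprocity tracking).** Start with $x=x_0$ and the candidate set $\mathcal V=\Theta$. Repeat the following round.
>
> 1. Let $\theta$ be the centroid of $\mathcal V$. Estimate $y(x)$ by $\hat y$ and set $(g,w)=\nabla f(x,\hat y)$. For the rest of the round, evaluate the dictionary at $(x,\hat y)$.
> 2. If $R\equiv0$, set $p=B_\theta^+w$. Otherwise solve (3) as in Appendix B, checking every probe $h$ of the solver for
> $$\langle B_\theta h,D_h\rangle\ge\kappa\|h\|^2/(2b). \tag{6}$$
> If a check fails, go to step 6 with $\delta(\vartheta)=-\langle B_\vartheta h,D_h\rangle/\|h\|^2$.
> 3. Probe along $p$ and set $G=g+B_\theta^\top D_p$.
> 4. If $\|G\|>\varepsilon/2$, run one test with $u=G/\|G\|$ and $\varsigma=1$. Otherwise *audit*: run $\lceil5\Lambda\rceil$ tests with independent uniform directions and $\varsigma=\sqrt d$. If some test has $|\delta(\theta)|>\varepsilon/8$, choose its sign so that $\delta(\theta)>0$ and go to step 6.
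> 5. If $\|G\|\le\varepsilon/2$, return $x$. Otherwise set $x\leftarrow x-\frac{\varepsilon}{4L}\frac G{\|G\|}$ and end the round.
> 6. *Cut:* set $\mathcal V\leftarrow\{\vartheta\in\mathcal V:\delta(\vartheta)\le\delta(\theta)\}$. After every $K$th cut, reset $\mathcal V$ to $\Theta$.
>
> When $k=0$, skip step 4.

The set $\Theta$ and the constants $L,\kappa,b$ are defined below. Appendix A sets the probe parameters, the logarithmic factor $\Lambda$, and the budget $K=\tilde O(k)$.

**Why the costs add.** Every round but the last either decreases $F$ by order $\varepsilon^2/L$ or cuts $\mathcal V$ through its centroid. Moving $x$ does not invalidate a cut, and cutting does not change $F$. The two kinds of round can therefore be counted separately. The audit is needed because a wrong guess can make $G$ vanish at a nonstationary point. It is the only operation whose sample cost carries a factor $d$.

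## 3 Convergence

The analysis uses (2) only through the following assumption.

**Assumption 1 (Dictionary).** The leader knows a convex body $\Theta\subset\mathbb R^k$ and matrices $B_\theta(x,y)\in\mathbb R^{m\times d}$ and $R_\theta(x,y)=-R_\theta(x,y)^\top$, both affine in $\theta$. We have $m\le d$ and $\|J\|\le\kappa$. For every $\theta\in\Theta$, the $m$ singular values of $B_\theta$ lie in $[1,b]$, and $\kappa\|R_\theta\|\le b$. For every $x$, some $\theta\in\Theta$ satisfies
$$\|\Omega_\theta(x')\|\le L_c\|x'-x\|\qquad\text{for all }x'. \tag{7}$$
Unless $R\equiv0$, we also require $m=d$ and, for that same $\theta$ and all $x',h$,
$$\big\langle B_\theta(x',y(x'))h,\ J(x')h\big\rangle\ge\big(\kappa/b-L_c\|x'-x\|\big)\|h\|^2. \tag{8}$$

Condition (8) expresses strong monotonicity of the game, with $b$ as a condition number. The constant $L_c$ is the *drift* of the parameter. By Lemma 1 it is zero for a game of the form (2). Now suppose that the dictionary consists of constant matrices, while the true $B$ and $R$ move within it with Lipschitz constants $L_B$ and $L_R$ in $x$. Then one can take $L_c=2\kappa L_B+\kappa^2L_R$.

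**Assumption 2 (Smoothness).** Both $\nabla F$ and $J$ are $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$. The response is scaled so that $\|\nabla_yf\|\le1$. The maps $\nabla f$, $B_\theta$ and $\kappa R_\theta$ are $\beta$-Lipschitz in $y$.

Write
$$T=\frac{L\Delta}{\varepsilon^2},\qquad \nu=\frac{L^2\sigma^2}{\varepsilon^4},\qquad \bar k=k\Big(1+\frac{L_c\Delta}{\varepsilon^2}\Big).$$
Throughout, $\varepsilon$ is small enough that $T,\nu\ge1$, $\varepsilon\le\kappa$ and $(1+\kappa)\beta\varepsilon\le L$. The notation $\tilde O$ hides logarithms and a fixed polynomial in $b$.

**Theorem 2 (Main).** *Under Assumptions 1 and 2, with probability at least $1-\eta$, Algorithm 1 returns a point with $\|\nabla F(x)\|\le\varepsilon$ using*
$$\mathsf M=\tilde O\Big(\frac{L\Delta}{\varepsilon^2}+\bar k\Big),\qquad \mathsf N=\tilde O\Big(\frac{L^3\Delta\sigma^2}{\varepsilon^6}+\frac{\bar k\,d\,L^2\sigma^2}{\varepsilon^4}\Big).$$

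Both bounds hold in the same run. The algorithm needs a bound on $L_c$ only inside the logarithm $\Lambda$. Conditions (7) and (8) serve only to bound the number of cuts when $k\ge1$. Accepted steps and audited outputs therefore remain valid even if the dictionary is wrong.

### 3.1 Lower bounds and complexity

**Theorem 3 (Lower bounds).** *There are absolute constants $c,C>0$ for which the following holds. Let $\kappa\ge C\varepsilon$ and $Q\ge1$, and let the integers $S,n$ satisfy*
$$1\le S\le cT,\qquad S\le n\le d/8,\qquad \min\{n,d/S\}\ge C\log(2d\nu Q).$$
*Consider randomized algorithms that evaluate $(f,\nabla f)$ at most $Q$ times. Suppose they must return an $\varepsilon$-stationary point with probability at least $1/2$ on every instance with a given dictionary, $b=3$ and $L_c=0$.*

*(a) For the known coupling $B=I$, $R=0$, they need budgets $\mathsf M\ge cS$ and $\mathsf N\ge cS\nu$.*

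*(b) For some dictionary with $k=Sn$, they need budgets $\mathsf M\ge ck$ and $\mathsf N\ge ckn\nu$.*

*The deployment bounds hold even when responses are observed exactly. In every hard instance the response is that of a single follower with a strongly convex cost.*

Take $n=\lfloor d/8\rfloor$, with $S=\lfloor k/n\rfloor$ in (b) and $S=\lfloor cT\rfloor$ in (a). Together with Theorem 2, this gives the following.

**Corollary 4 (Minimax complexity).** *Let $L_c=0$, $b=3$, $\kappa\ge C\varepsilon$ and $T\ge C$. Allow a sufficiently large polynomial number $Q$ of evaluations of $f$, and suppose $d\ge CT\log(2d\nu Q)$. For $k=0$, and for every $d\le k\le c\,dT$, the worst-case complexities over dictionaries with at most $k$ parameters are*
$$\mathsf M=\tilde\Theta(T+k),\qquad \mathsf N=\tilde\Theta\big((T+kd)\,\nu\big).$$

Part (b) of Theorem 3 does not require $d\gtrsim T$. The terms $k$ and $kd\nu$ are necessary whenever $d\le k\le c\,d\min\{T,\ d/\log(2d\nu Q)\}$.

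| Method | Deployments | Samples | Structure used |
|---|---|---|---|
| Hikima and Takeda (2025) | $d^2\varepsilon^{-6}$ | $d^2\varepsilon^{-6}$ | none |
| PISO (Chayti et al., 2026) | $d^2\varepsilon^{-2}$ | $d^2\varepsilon^{-6}$ | known gradient component |
| PISO, larger batches | $d\varepsilon^{-2}$ | $d^3\varepsilon^{-6}$ | known gradient component |
| Theorem 2, $L_c=0$ | $\varepsilon^{-2}+k$ | $\varepsilon^{-6}+kd\,\varepsilon^{-4}$ | equilibrium (2) |
| Unknown sensitivities, $k=d$ | $\varepsilon^{-2}+d$ | $\varepsilon^{-6}+d^2\varepsilon^{-4}$ | equilibrium (2) |

*Table 1. Orders in $d$, $k$ and $\varepsilon$, without logarithms. The first three rows apply to arbitrary smooth responses and use the variance of the scalar loss. Our $\sigma^2$ is the total variance of the response, which is at most one for a buyer choosing a single product.*

## 4 Related work

**Optimization with an opaque response.** Maheshwari et al. (2023), Masiha et al. (2026), Fischer and Paccagnan (2026) and Du et al. (2026) probe in random or coordinate directions. Roth et al. (2016) use revealed preferences to solve certain problems globally, when the leader's objective is concave in the follower's action. Miller et al. (2021) and Lin and Zrnic (2024) fit a parametric model of the entire response. Here the part described by $c$ stays nonparametric. Halikias et al. (2026) study the underlying difficulty of linear algebra without a transpose.

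**Differentiation by perturbation.** Symmetry of demand derivatives is classical (Hotelling, 1932). Its use for computing gradients in known systems is due to Domke (2010) and Scellier and Bengio (2017), and it underlies fully first-order bilevel methods (Kwon et al., 2023). Scurria et al. (2026) add a skew correction for known non-conservative systems. We claim no novelty for (4) at the true parameter. Akrout et al. (2019) learn backward weights from perturbations, and Laborieux and Zenke (2024) penalize Jacobian asymmetry. Our contribution is to use (5) as a separation oracle for an unknown game and to determine the resulting complexity. The cuts are those of the classical centre-of-gravity method. A related progress-or-learn argument, for a fully modelled objective, appears in Dong et al. (2021).

**Lower bounds.** Our hidden directions and smooth stage indicators adapt devices of Carmon et al. (2020) and Arjevani et al. (2023). Pan and Yang (2026) prove an $\varepsilon^{-6}$ bound for bilevel problems with stochastic gradient oracles, attenuating the signal through a scalar coupling. Theorem 3(a) is an analogue for response oracles. Quadratic dimension dependence for noisy scalar measurements goes back to Shamir (2013). Our information estimate follows the log-Sobolev approach of Aras et al. (2019).

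## 5 Conclusion

For an equilibrium response, an unknown nonparametric potential adds no dimension dependence to the cost of finding a stationary point. The remaining parameters cost $\tilde O(1)$ deployments each, and this cost is paid once.

Several questions remain open. For $0<k<d$, our lower bound on the additive sample term is at best $k^2\nu$, against an upper bound of $kd\nu$. The lower bounds for the two dimension-free terms require large $d$. We have not shown that the dependence on $L_c$ or $b$ is optimal. The analysis excludes nonsmooth responses and response coordinates that incentives cannot reach. We report no experiments.

## Appendix A. Parameters and standard facts

In Appendices A–C, the symbol $\lesssim$ hides a polynomial in $b$. For a sufficiently large such polynomial $C_b$, set
$$\alpha=\frac{\varepsilon}{C_b\sqrt\Lambda},\quad \mu=\frac\alpha L,\quad \tau=\frac{\alpha^2}{2L},\quad H=\frac{C_b\sqrt d\,\kappa}{\varepsilon},\quad K=\lceil3k\log H\rceil .$$
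The logarithm $\Lambda\ge1$ is fixed at the end of Appendix C. We use four standard facts.

- **(F1)** A geometric median of means estimates $y(x)$ within $\tau$, with probability at least $1-e^{-\Lambda}$, from $O(\Lambda(1+\sigma^2/\tau^2))$ samples (Minsker, 2015).
- **(F2)** If $\psi$ is odd and $1$-Lipschitz, and $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(|\psi(u)|>t)\le2e^{-cdt^2}$ (Ledoux, 2001).
- **(F3)** A halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).
- **(F4)** For $\pi=\mathcal N(0,I/n)$, we have $\mathrm{KL}(\pi'\|\pi)\le\frac1{2n}\mathbb E_{\pi'}\|\nabla\log(d\pi'/d\pi)\|^2$ (Gross, 1975).

Until the final union bound, we assume that all response estimates meet their tolerances. Then
$$\|D_h-Jh\|\le(L\mu/2+\tau/\mu)\|h\|=\alpha\|h\|,\qquad (1+\kappa)\beta\tau\le\alpha. \tag{9}$$

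## Appendix B. Solving for the probe

Write $B=B_\theta$, $\bar R=\kappa R_\theta$, $\bar D_h=D_h/\kappa$ and $\bar\alpha=\alpha/\kappa\le1/C_b$. Start from $p=0$ and $r=w$. While $\|r\|>\bar\alpha$, do the following.

1. Set $h=0$ and $e=r$. While $\|e\|>\|r\|/(100b^2)$, probe along $h'=B^{-1}e$ and update
$$h\leftarrow h+h'/(8b),\qquad e\leftarrow e-\bar D_{h'}/(8b).$$
2. Probe along $h$, put $N=Bh-\bar R\bar D_h$, and update
$$p\leftarrow p+h/(36b^3),\qquad r\leftarrow r-N/(36b^3).$$

**Lemma 5 (Solver).** *For any $\theta\in\Theta$, step 2 of Algorithm 1 ends after $\tilde O(1)$ probes. Either a check (6) fails, or*
$$\|p\|\lesssim1,\qquad \kappa\,\|B_\theta p-R_\theta D_p-w\|\lesssim\alpha.$$

*Proof.* If $R\equiv0$, then $B_\theta p=w$ and $\|p\|\le1$. Otherwise suppose that all checks pass. Every probe satisfies $\|\bar D_h\|\le2\|h\|$.

In the inner loop, $\|e\|/b\le\|h'\|\le\|e\|$. The check gives $\langle e,\bar D_{h'}\rangle\ge\|h'\|^2/(2b)$, so
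$$\|e^+\|^2\le\|e\|^2-\frac{\|h'\|^2}{16b^2}\le\Big(1-\frac1{16b^4}\Big)\|e\|^2 .$$
The increments of $h$ therefore have total norm at most $4b^3\|r\|$. On exit, (9) gives
$$\|\bar D_h-r\|\le\Big(\frac1{100b^2}+8b^3\bar\alpha\Big)\|r\|\le\frac{\|r\|}{48b^2}.$$
In particular, $\|r\|\le4\|h\|$.

Since $\bar R$ is skew, $\langle N,\bar D_h\rangle=\langle Bh,\bar D_h\rangle\ge\|h\|^2/(2b)$. Also $\|N\|\le3b\|h\|$, so $\langle N,r\rangle\ge\|h\|^2/(4b)$. Hence
$$\|r^+\|^2\le\|r\|^2-\frac{\|h\|^2}{144b^4}\le\Big(1-\frac1{2304b^4}\Big)\|r\|^2.$$
Both loops contract geometrically, and the increments of $p$ have total norm at most $512b^4$. Summing the updates of $r$ and applying (9) gives $\|w-r-Bp+\bar R\bar D_p\|\lesssim\bar\alpha$. The final residual has norm at most $\bar\alpha$. ∎

## Appendix C. The tracking lemma and proof of Theorem 2

An *epoch* is the period between two resets. At the start of each epoch, fix a parameter $\theta^\star$ supplied by Assumption 1 for the current point. Call a round *near* if its iterate is within $\alpha/L_c$ of that point. If $L_c=0$, every round is near.

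**Lemma 6 (Tests).** *Except with probability $2e^{-\Lambda}$, a test satisfies*
$$\big|\delta(\theta)-\varsigma\langle G-\nabla F(x),u\rangle\big|\le\varepsilon/16, \tag{10}$$
*and, in a near round,*
$$|\delta(\theta^\star)|\le\varepsilon/16. \tag{11}$$

*Proof.* Put $a_\vartheta=B_\vartheta p-R_\vartheta D_p$ and $V_\vartheta=B_\vartheta^\top D_p-J^\top a_\vartheta$. These vectors are determined before $u$ is drawn, and $\|a_\vartheta\|\lesssim1$. Definition (5) reads
$$\delta(\vartheta)=\varsigma\langle V_\vartheta,u\rangle-\varsigma\langle a_\vartheta,D_u-Ju\rangle .$$
By Lemma 5 and (9),
$$\|V_\theta-(G-\nabla F)\|\le\kappa\|a_\theta-w\|+(1+\kappa)\beta\tau\lesssim\alpha. \tag{12}$$
Replacing $D_p$ by $Jp$ and $\hat y$ by $y(x)$ turns $V_\vartheta$ into $\Omega_\vartheta p$. In a near round, therefore,
$$\|V_{\theta^\star}\|\le\big(\|\Omega_{\theta^\star}\|+2b\alpha+3\kappa\beta\tau\big)\|p\|\lesssim\alpha. \tag{13}$$

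Sampling error contributes at most $\alpha\|a_\vartheta\|$ to $\varsigma\langle a_\vartheta,D_u-Ju\rangle$, because the tolerance is $\tau/\varsigma$. The rest is $\varsigma\psi(u)$, where
$$\psi(u)=\Big\langle a_\vartheta,\ \frac{y(x+\mu u)-y(x-\mu u)}{2\mu}-Ju\Big\rangle .$$
This function is odd, and its gradient on the unit ball has norm at most $L\mu\|a_\vartheta\|\lesssim\alpha$.

Up to sampling error, each quantity to be bounded is thus $\varsigma$ times an odd function of $u$ with Lipschitz constant $\lesssim\alpha$. If $\varsigma=1$, it is $\lesssim\alpha$. If $\varsigma=\sqrt d$, (F2) shows that it is $\lesssim\alpha\sqrt\Lambda$ except with probability $e^{-\Lambda}$. A large enough $C_b$ finishes the proof. ∎

**Lemma 7 (Tracking).** *Let $k\ge1$. If the conclusions of Lemma 6 hold, an epoch cannot reach $K$ cuts using only near rounds.*

*Proof.* Consider a cut in a near round. If it comes from a test, (11) gives $\delta(\theta)-\delta(\theta^\star)\ge\varepsilon/16$, while $\sup_\Theta|\delta|\lesssim\sqrt d\,\kappa$.

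If it comes from a check, then $\delta(\theta)>-\kappa/(2b)$ and $\sup_\Theta|\delta|\le2b\kappa$. By (8) and (9),
$$\delta(\theta^\star)\le-\kappa/b+(b+2)\alpha\le-3\kappa/(4b). \tag{14}$$

In both cases the oscillation of $\delta$ on $\Theta$ is at most $H\,(\delta(\theta)-\delta(\theta^\star))$. Since $\delta$ is affine, the cut retains the whole set $\theta^\star+(\Theta-\theta^\star)/H$. It is also nonconstant, so (F3) applies. After $j$ cuts, $H^{-k}\le(1-1/e)^j$, which forces $j<K$. ∎

**Proof of Theorem 2.** First let $k\ge1$.

*Descent.* If the test along $u=G/\|G\|$ passes, (10) gives
$$\langle\nabla F,u\rangle\ge\varepsilon/2-\varepsilon/8-\varepsilon/16\ge\varepsilon/4.$$
By smoothness, the step decreases $F$ by at least $\varepsilon^2/(32L)$. There are at most $32T$ steps, of total length at most $8\Delta/\varepsilon$.

*Cuts.* By Lemma 7, each completed epoch travels farther than $\alpha/L_c$. The number of cuts is at most
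$$K\Big(1+\frac{8L_c\Delta}{\alpha\varepsilon}\Big)=\tilde O(\bar k).$$

*Output.* Suppose that an audit takes place where $\|\nabla F\|>\varepsilon$. Then $\|G-\nabla F\|>\varepsilon/2$. A uniform unit vector has $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4\le3/d^2$. By the Paley–Zygmund inequality, each direction satisfies $\sqrt d\,|\langle G-\nabla F,u\rangle|\ge\varepsilon/4$ with probability at least $3/16$. By (10), such a direction triggers a cut. The audit misses with probability at most $(13/16)^{5\Lambda}\le e^{-\Lambda}$.

*Cost.* There are $\tilde O(T+\bar k)$ rounds, each with $\tilde O(1)$ deployments. By (F1), an audit deployment uses $\tilde O(d\nu)$ samples and any other deployment uses $\tilde O(\nu)$. Every audit ends in a cut or in termination, so there are $\tilde O(\bar k)$ audits. This gives the stated budgets.

During the first $\mathsf M$ deployments, the exceptional events have total probability $O(\mathsf Me^{-\Lambda})$. The budget $\mathsf M$ is polynomial in $\Lambda$, so some $\Lambda=O(\log(2bdT(1+\bar k)\kappa/(\varepsilon\eta)))$ makes this probability at most $\eta$.

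If $k=0$, the single parameter satisfies (7) and (8) at every point with $x'=x$. By (14), no check fails. By (12) and (13), $\|G-\nabla F\|\le\varepsilon/16$. The descent and output guarantees follow without tests. ∎

## Appendix D. Proof of Theorem 3

The instance has $S$ stages. Each stage provides a weak hint about a random key, and the algorithm must find the key to proceed. We work at unit scale and rescale at the end. Symbols in this appendix are local to it.

### D.1 The instances

Take $m=d$ and $x_0=0$. Write
$$x=(s,r,z,z',q)\in\mathbb R\times\mathbb R^S\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{d'},\qquad \xi=(r,z),$$
where $d'\ge d/2$. Draw independent *keys* $u_1,\dots,u_S\sim\mathcal N(0,I_n/n)$ and let $U$ be the matrix with these columns. Independently draw uniformly random orthonormal vectors $v_1,\dots,v_S\in\mathbb R^{d'}$. Put $q_t=\langle v_t,q\rangle$ and
$$\Sigma=\begin{pmatrix}I&U^\top/8\\U/8&I\end{pmatrix},\qquad \xi_t=\Sigma e_t=(e_t,u_t/8).$$
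Since $S\le n$, the standard Gaussian matrix bound gives $\|U\|\le4$ with probability at least $1-e^{-2n}$. Our instances are those with $\|U\|\le4$. For them, $\frac12I\preceq\Sigma\preceq\frac32I$.

Fix a smooth function $\iota$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative in between. Let $\rho(a)=\iota(3-|a|)$ and $\chi(a)=\int_0^a\rho$. Then $\rho=1$ and $\chi(a)=a$ on $[-2,2]$, and $|\chi|\le3$ everywhere. We will choose large absolute constants $K_1,K_2,K_3$, in that order.

Put $a_t=\langle\xi_t,\xi\rangle/K_1$ and $a_0=\xi^\top\Sigma\xi/K_1^2$. There are three variants of the coupling $B$ and the hints $h_t$.

| Variant | Used for | $B$ | $h_t(\xi)$ |
|---|---|---|---|
| I | (a) | $I$ | $\rho(\xi^\top\xi/K_1^2)\,\langle\xi_t,\xi\rangle$ |
| II | (b), deployments | $\mathrm{diag}(1,\Sigma,I,I)$ | $K_1\chi(a_t)$ |
| III | (b), samples | $\mathrm{diag}(1,\Sigma,I,I)$ | $K_1\rho(a_0)\chi(a_t)$ |

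In every variant, $h_t(\xi)=\langle\xi_t,\xi\rangle$ for $\|\xi\|\le K_1$. Moreover $|h_t|\le CK_1$, and its first three derivatives are bounded independently of $K_1$.

Define the cutoff $\zeta(q)=\rho(\|q\|/(K_3\sqrt S))$ and
$$A_t(q)=\zeta(q)\;\iota\Big(1-\sum_{j<t}\iota(4-q_j)^2\Big)\;\iota(2-q_t),\qquad P_t(s,q)=K_1\chi(s/K_1)A_t(q),$$
$$W(z',q)=K_2\,\zeta(q)\sum_t\iota\Big(\frac{q_t-1/2}4\Big)+\sum_tA_t(q)\;\iota\big(2-4\|8z'-u_t\|\big)\,\big(6+2\chi(q_t)\big).$$
The $t$th summand of the second sum is *gate $t$*. For a large number $\lambda$, set
$$\varphi=\sum_tP_th_t,\qquad y(x)=\lambda x-B^{-1}\nabla\varphi(x),$$
$$f(x,y)=\tfrac12\big(s^2+\|\xi\|^2+\|z'-z\|^2+\|q\|^2\big)-W(z',q)-\lambda s+y_1 .$$
The objective is then
$$F=\tfrac12\big(s^2+\|\xi\|^2+\|z'-z\|^2+\|q\|^2\big)-W-\rho(s/K_1)\sum_tA_th_t .$$

**Lemma 8 (Regularity).** *The maps $\nabla F$ and $J$ are $C$-Lipschitz, $\|J-\lambda I\|\le C$, and $F(0)-\inf F\le CS$. For $\lambda$ above an absolute constant, $y$ solves $\nabla c(y)=Bx$ for a smooth, strongly convex $c$.*

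*Proof.* On the support of $A_t$, we have $q_t\le2$ and $q_j\ge3$ for all $j<t$. The supports are therefore disjoint. On each support, $\sum_{j<t}\iota(4-q_j)^2\le1$, which bounds the gradient of this sum by a constant. Its second and third derivatives are diagonal in the $v_j$ with bounded entries. Hence $A_t$ and $\varphi$ have bounded derivatives up to order three.

Likewise $0\le W\le CS$, $\|\nabla W\|\le C\sqrt S$ and $\|\nabla^2W\|\le C$, because each derivative of $\zeta$ contributes a factor $S^{-1/2}$. These estimates prove the first claims.

For large $\lambda$, the function $\phi(x)=\frac\lambda2x^\top Bx-\varphi(x)$ is smooth and strongly convex, and $By=\nabla\phi$. Take $c(y)=\phi^*(By)$, where $\phi^*$ is the convex conjugate. ∎

For (b), the dictionary consists of the matrices $2B$, indexed by $\theta=U$ with $\|U\|\le4$, and $R\equiv0$. It has $k=Sn$ and $b=3$. By Lemma 1, $L_c=0$. In all variants, $\nabla_yf=e_1$ and $\beta=0$.

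**Lemma 9 (Stationary points).** *If $\|\nabla F(x)\|\le1/100$, then $\|q\|\le K_3\sqrt S$ and $q_t\ge4$ for every $t$.*

*Proof.* The quantities $\partial_sF-s$, $\nabla_rF-r$ and $\nabla_zF+\nabla_{z'}F-z$ are bounded independently of $K_1,K_2,K_3$. For large $K_1$, this gives $|s|,\|\xi\|<K_1$. Next, $\|\nabla_qF-q\|\le C(K_1,K_2)\sqrt S$, which gives $\|q\|\le K_3\sqrt S$ for large $K_3$. Near $x$, therefore, $\zeta=\rho(s/K_1)=1$ and all hints are linear.

Suppose that $t$ is the first index with $q_t<4$. If $q_t\ge1$, then
$$\langle\nabla_qF,v_t\rangle\le4-cK_2+C(K_1)\le-1$$
for large $K_2$, a contradiction.

So $q_t<1$. Then $A_t=1$, $\nabla A_t=0$, and all other $A_j$ vanish near $x$. Put $e=z-u_t/8$ and $e'=z'-u_t/8$. The gate is nonincreasing in $\|e'\|$, so for some $\gamma\ge0$,
$$\nabla_zF=2e-e',\qquad \nabla_{z'}F=(1+\gamma)e'-e.$$
Hence $(1+2\gamma)\|e'\|=\|\nabla_zF+2\nabla_{z'}F\|\le\sqrt5/100<1/32$. The factor $\iota(2-32\|e'\|)$ in gate $t$ thus equals one, and
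$$\langle\nabla_qF,v_t\rangle\le q_t-2\rho(q_t)\le-1.$$
This is again a contradiction. ∎

### D.2 The cost of one key

At a point where $A_j\ne0$, the response is
$$y(x)=\lambda x-\big[h_j\nabla P_j+P_jB^{-1}\nabla h_j\big]. \tag{15}$$
Where all $A_j$ vanish, it is $\lambda x$. In variants II and III, respectively,
$$B^{-1}\nabla h_j=\rho(a_j)e_j,\qquad B^{-1}\nabla h_j=\rho(a_0)\rho(a_j)e_j+\tfrac2{K_1}\rho'(a_0)\chi(a_j)\,\xi, \tag{16}$$
with $e_j$ and $\xi$ placed in the $\xi$ block. This is the purpose of the unknown coupling: the keys enter the response only through the scalars $a_j$ and $a_0$.

We use (15) and (16) as definitions for every $U$, so that the keys remain exactly Gaussian. In variant III we declare the bracket in (15) to be zero when $\|\xi\|>3K_1$. This already holds if $\|U\|\le4$.

Each of the four bounds has its own noise, of total variance at most $\bar\sigma^2$, and its own budget $\bar\omega$.

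| Variant | Additive noise | $\bar\omega$ |
|---|---|---|
| I | none | $1/2$ |
| II | none | $n/2$ |
| I, with $n=\lfloor d/8\rfloor$ | $\mathcal N(0,\bar\sigma^2I/d)$ | $c\bar\sigma^2$ |
| III | $\mathcal N(0,\bar\sigma^2\Pi/3)$ | $cn^2\bar\sigma^2$ |

Here $\Pi$ projects onto $\mathrm{span}\{\nabla P_j,e_j,\xi\}$ if $A_j\neq0$, and is zero if all $A_j$ vanish.

Fix the algorithm's random seed. A *query* is a sample, an evaluation of $(f,\nabla f)$, or the final output. Without noise, we count one sample per deployment. Suppose that the algorithm draws at most $\bar\omega S/4$ samples. It then makes at most $Q'=Q+1+\bar\omega S/4$ queries. We will have $\bar\sigma^2=c\nu$, so $Q'$ is polynomial in $d,\nu,Q$.

A query *hits* $u_t$ if $\|8z'-u_t\|\le1/2$. It *sees* $v_t$ if $\|q\|\le3K_3\sqrt S$ and $q_t\ge1/2$. Give a sample at $x$ the weights
$$\omega_t(x)=\mathbf 1[A_t(q)\ne0]+\Big(\frac{r_t}{3K_1}\Big)^2\mathbf 1\big[\|\xi\|\le3K_1\big],\qquad\text{so that}\quad\sum_t\omega_t(x)\le2 .$$

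Define *run $t$* by setting $v_t=0$ and deleting gate $t$ in all formulas, including those for the weights and the noise. Stop this run, without answering, when a sample would take the total weight $\omega_t$ above $\bar\omega$. Hitting and seeing still refer to the original $u_t$ and $v_t$.

**Lemma 10 (One key).** *Run $t$ hits $u_t$ or sees $v_t$ with probability at most $1/7$.*

*Proof.* *Seeing.* Given $U$ and the other $v_j$, the run is independent of $v_t$. That vector is uniform on the unit sphere of a space of dimension at least $d/4$. By (F2), the run sees it with probability at most $2Q'e^{-cd/S}\le1/100$.

*Hitting without noise.* Condition on all $v_j$ and all keys except $u_t$. Evaluations of $f$ do not depend on $u_t$. In variant I, no answered sample depends on it either. In variant II, the answers depend on it through at most $n/2$ adaptively chosen linear measurements. Given these measurements, $u_t$ is still distributed as $\mathcal N(0,I/n)$ on their orthogonal complement, which has dimension at least $n/2$.

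A Gaussian gives the largest mass to balls centred at its mean. Each query therefore hits with probability at most
$$\Pr\big(\chi^2_{\lceil n/2\rceil}\le n/4\big)\le e^{-n/32},$$
where $\chi^2_D$ is a chi-squared variable with $D$ degrees of freedom. A union bound over the queries gives at most $1/8$.

*Hitting with noise.* Keep the same conditioning and let $\mathcal Y$ be the transcript. Its likelihood $p(\mathcal Y\mid u_t)$ is a product of Gaussian densities. Their covariances do not depend on $u_t$, and their means vary only within the range of the covariance. The queries and the stopping rule are functions of the past. The score is therefore a sum of martingale differences, and
$$\mathbb E\|\nabla_{u_t}\log p(\mathcal Y\mid u_t)\|^2=\mathbb E\sum_i\frac{\|\partial y(x_i)/\partial u_t\|_F^2}{\sigma_0^2}. \tag{17}$$
The sum is over answered samples, with $\sigma_0^2=\bar\sigma^2/d$ in variant I and $\sigma_0^2=\bar\sigma^2/3$ in variant III.

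In variant I, the derivative has bounded operator norm and vanishes unless $A_t\neq0$. The numerator in (17) is thus at most $Cn\,\omega_t(x_i)$.

In variant III, only points with $\|\xi\|\le3K_1$ contribute. There (15) has bounded derivatives in $a_0$ and $a_j$, and
$$\nabla_{u_t}a_0=\frac{r_tz}{4K_1^2},\qquad \nabla_{u_t}a_j=\mathbf 1[j=t]\frac z{8K_1}.$$
The numerator is thus at most $C\omega_t(x_i)$.

In both variants, (17) is at most $Ccn^2$, where $c$ is the constant in $\bar\omega$. Apply (F4) to the posterior and average over $\mathcal Y$. This bounds the mutual information:
$$I(u_t;\mathcal Y)\le Ccn.$$
If the key and the transcript were independent, a hit would have probability at most $Q'e^{-n/32}\le e^{-n/64}$. Data processing for relative entropy now gives
$$\Pr(\text{hit})\le\frac{I(u_t;\mathcal Y)+\log2}{n/64}\le\frac18$$
for small $c$ and $n\ge C$. Finally, $1/8+1/100<1/7$. ∎

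### D.3 Assembly and scaling

At a query that neither hits $u_t$ nor sees $v_t$, the true functions and those of run $t$ agree on a neighbourhood. Couple the runs by using the same standard Gaussian vectors for their noise.

Call stage $t$ *cheap* if its total weight in the true run is at most $\bar\omega$. All weights sum to at most $\bar\omega S/2$, so at least half of the stages are cheap.

Let $\mathcal E$ be the event that $\|U\|\le4$ and the output has gradient norm at most $1/100$. On $\mathcal E$, Lemma 9 shows that the output sees every $v_t$. For a cheap stage $t$, consider the first query of the true run that hits $u_t$ or sees $v_t$. All earlier answers and weights agree with those of run $t$, so run $t$ also makes this query. By Lemma 10,
$$\frac S2\Pr(\mathcal E)\le\sum_t\Pr(\mathcal E,\ t\text{ is cheap})\le\frac S7 .$$
Thus $\Pr(\mathcal E)\le2/7<\frac12\Pr(\|U\|\le4)$ for every seed. Averaging over seeds shows that the algorithm succeeds with probability below $1/2$ on some instance.

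It remains to rescale. Put $L_0=L/C$ and $\ell=100\varepsilon/L_0$. Replace $y$ and $f$ by
$$L_0\ell^2\,y(x/\ell)\qquad\text{and}\qquad L_0\ell^2f\big(x/\ell,\ y/(L_0\ell^2)\big).$$
By Lemma 8, $\nabla F$ and $J$ become $L$-Lipschitz. The initial gap is at most $CS\varepsilon^2/L\le\Delta$, and the stationarity threshold becomes $\varepsilon$. Choosing $\lambda=\kappa/(200\varepsilon)$ gives $\|J\|\le\kappa$, and $\lambda$ is large enough because $\kappa\ge C\varepsilon$. Noise of variance $\sigma^2$ corresponds to $\bar\sigma^2=c\nu$.

The four values of $\bar\omega S/4$ are then of order $S$, $Sn$, $S\nu$ and $Sn^2\nu$. Since $k=Sn$ in (b), these are the four bounds of Theorem 3. ∎
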